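# Sharpness of the weighted eigenvalue bound for the global GMRES method

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real nonsingular diagonalizable matrix, Bellalij, Jbilou and Sadok bounded the Frobenius norm of the $k$th global GMRES residual by a least-squares problem on the eigenvalues, weighted by the norms of the eigencomponents of the initial residual. We determine how far this bound can be improved from the same data. For $s\ge2$ right-hand sides, any step $k$ and any admissible weights, some initial residual with these weights attains the bound, with optimally scaled eigenvectors, within the factor $\sqrt e\,(1+1/s)(k+1)^{1/s}$. This factor is independent of the order of the matrix and of the conditioning of its eigenvectors. Examples show that it is optimal, up to an absolute constant, for all $k$ and $s$. We also find the asymptotically exact factor when $s\to\infty$ and $\log\log(k+3)=o(s)$. The case $s=1$ is covered if the weights are only upper bounds for the eigencomponents.

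*MSC:* 65F10; 90C22

*Keywords:* Convergence; Diagonal scaling; Global GMRES; Grothendieck inequality; Multiple linear systems

## 1. Introduction

Let $A$ be a real nonsingular matrix of order $n$ and let $B$ be a real $n\times s$ matrix. The global GMRES method of Jbilou, Messaoudi and Sadok [7] solves

$$AX=B \tag{1}$$

by minimizing the Frobenius norm of the residual $R_k=B-AX_k$ over a matrix Krylov subspace.

Its convergence was studied in [1,2]. Suppose that $A=UDU^{-1}$ with $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $w_j$ be the Euclidean norm of the $j$th row of $U^{-1}R_0$. Bellalij, Jbilou and Sadok [1, Theorem 4] proved that

$$\|R_k\|_F\le\|U\|_2\min_{\deg p\le k,\ p(0)=1}\Big(\sum_{j=1}^n w_j^2|p(\lambda_j)|^2\Big)^{1/2}, \tag{2}$$

and deduced from it the bound involving $\kappa_2(U)=\|U\|_2\|U^{-1}\|_2$. Bounds of the form (2) were later used to explain the influence of the right-hand side on GMRES [14] and on block GMRES [6].

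Equality holds in (2) when $U$ is unitary. In general, replacing $\|U\|_2$ by the smallest singular value of $U$ gives a lower bound, so (2) overestimates by at most $\kappa_2(U)$. We know of no earlier guarantee that is independent of both $\kappa_2(U)$ and $n$. The exact expressions for $s=1$ in [10] use the whole initial residual. The theory of worst-case GMRES [5,15] uses only its norm, and there the standard upper bound, ideal GMRES, can overestimate by an arbitrary factor already for $n=4$ and $k=3$ [15].

Here we ask for the best bound on $\|R_k\|_F$ that uses the matrix and the weights $w_j$, as (2) does. The lengths of the eigenvectors in (2) are free, and we denote by $b_k$ the infimum of its right-hand side over these lengths. We denote by $\rho_{k,s}$ the largest value of $\|R_k\|_F$ over the real initial residuals with weights at most $w_j$. For $s\ge2$ we show that this value is reached with weights exactly $w_j$. If $C(k,s)$ is the supremum of $b_k/\rho_{k,s}$ over all real nonsingular diagonalizable matrices and all weights, our main result is

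$$\tfrac1{64}\,(k+1)^{1/s}\le C(k,s)\le\sqrt e\,\Big(1+\frac1s\Big)(k+1)^{1/s}\qquad(k\ge0,\ s\ge1). \tag{3}$$

For instance, with ten right-hand sides and $k\le1000$, no bound based on the same data is smaller than $b_k/4$, however nonnormal $A$ may be. We also determine $C(k,s)$ asymptotically when $s\to\infty$ and $\log\log(k+3)=o(s)$. Like (2), these statements concern absolute residual norms. The best scaling and the worst initial residual may depend on $k$.

Two special cases of our problem are known in optimization. The case $k=0$ with real eigenvectors is the positive semidefinite Grothendieck problem with a rank constraint, treated by Briët, de Oliveira Filho and Vallentin [3]. The case of $n=k+1$ distinct real eigenvalues amounts to maximizing the least of $n$ quadratic forms under a rank constraint. For that problem, Luo, Sidiropoulos, Tseng and Zhang [9] found the sharp order $n^2$ of the relaxation gap in rank one, and the power $n^{2/s}$ for rank $s$ appears in the Gaussian rounding theorem of So, Ye and Zhang [13]. We use the same rounding, but show that for every $n$ the loss is governed by $k+1$, the dimension of the polynomial space.

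Section 2 collects the tools. Section 3 gives exact expressions for $\rho_{k,s}$ and $b_k$. Section 4 compares them and constructs the examples.

Throughout, $\langle Y,Z\rangle_F=\operatorname{trace}(Y^TZ)$, and $\|x\|$ is the Euclidean norm of a real or complex vector. The space of real polynomials of degree at most $k$ is $\mathscr P_k$, and $\mathscr P_k^1=\{p\in\mathscr P_k:p(0)=1\}$. We write $x_+=\max(x,0)$ and $\log^+x=(\log x)_+$.

## 2. Definitions and properties

### 2.1. A weighted $\ell_1$ problem

Write $U=[u_1,\dots,u_n]$. Since $A$ is real, we choose the eigenvectors so that $\lambda_{j'}=\bar\lambda_j$ and $u_{j'}=\bar u_j$ for an involution $j\mapsto j'$ which fixes the indices of the real eigenvalues. Multiple eigenvalues are allowed. Weights $w_1,\dots,w_n\ge0$ are *admissible* if $w_{j'}=w_j$ for all $j$. These are exactly the weights of real initial residuals, and we consider no others.

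**Definition 1.** For $a\in[0,\infty)^n$, let

$$L_k(a)=\min_{p\in\mathscr P_k^1}\sum_{j=1}^n w_ja_j|p(\lambda_j)|.$$

The minimum exists, because it is the $\ell_1$ distance from the origin to a real affine subspace of $\mathbb C^n$. The function $L_k$ is positively homogeneous, nondecreasing in each variable and upper semicontinuous.

We need the following case of the minimax theorem.

**Lemma 1** (Sion [12]). *Let $K$ and $P$ be nonempty convex subsets of finite-dimensional real spaces, with $K$ compact. If $f:K\times P\to\mathbb R$ is continuous, concave in its first argument and convex in its second, then $\max_K\inf_Pf=\inf_P\max_Kf$.*

The next lemma is the classical construction of an Auerbach basis. Well-conditioned bases are used in a similar way in $\ell_1$ regression [4].

**Lemma 2.** *Let $c_1,\dots,c_n\ge0$. There are $\tau_1,\dots,\tau_n\ge0$ with $\sum_j\tau_j\le k+1$ such that*

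$$c_j|p(\lambda_j)|\le\tau_j\sum_{i=1}^nc_i|p(\lambda_i)|\qquad(p\in\mathscr P_k,\ 1\le j\le n).$$

**Proof.** The vectors $(c_jp(\lambda_j))_j$, $p\in\mathscr P_k$, form a real space $V$ of dimension $m\le k+1$. We may assume $m\ge1$. Choose $v_1,\dots,v_m\in V$ of unit $\ell_1$ norm whose determinant, in a fixed basis of $V$, has the largest modulus. By Cramer's rule, each $v\in V$ equals $\sum_i\alpha_iv_i$ with $|\alpha_i|\le\|v\|_1$. The numbers $\tau_j=\sum_i|(v_i)_j|$ therefore satisfy the inequalities, and their sum is $m$. □

### 2.2. Gaussian vectors

Let $\xi=\|g\|/\sqrt s$, where $g$ is a standard Gaussian vector in $\mathbb R^s$, and let

$$J(t)=\log\frac1t-\frac{1-t^2}2,\qquad0<t\le1 .$$

By Stirling's inequalities, the volume $\nu_d$ of the ball of radius $\sqrt d$ in $\mathbb R^d$ satisfies

$$\frac{(2\pi e)^{d/2}}{2\sqrt d}\le\nu_d\le\frac{(2\pi e)^{d/2}}{\sqrt{\pi d}}\qquad(d\ge2). \tag{4}$$

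The following estimates are standard.

**Lemma 3.** *For $0<t\le1$ we have $\mathbb P(\xi\le t)\le e^{-sJ(t)}\le(\sqrt e\,t)^s$. If $s\ge2$, then also $\mathbb P(\xi\le t)\ge e^{-sJ(t)}/(2\sqrt s)$.*

**Proof.** For $\mu\ge0$, Markov's inequality applied to $e^{-\mu\|g\|^2}$ gives $\mathbb P(\xi\le t)\le e^{\mu st^2}(1+2\mu)^{-s/2}$. Take $\mu=(t^{-2}-1)/2$. For the lower bound, the ball of radius $t\sqrt s$ has volume $t^s\nu_s$, and the density of $g$ on it is at least $(2\pi)^{-s/2}e^{-st^2/2}$. Now use (4). □

**Definition 2.** For $x\ge0$, let $\Phi(x)=1/t$, where $t\in(0,1]$ is the solution of $J(t)=x$.

Thus $\log\Phi$ is the inverse of the increasing convex function $y\mapsto y-(1-e^{-2y})/2$ on $[0,\infty)$. It is increasing and concave and vanishes at $0$. Consequently

$$\Phi(x+x')\le\Phi(x)\Phi(x'). \tag{5}$$

Expanding the same function at $0$ and at infinity gives

$$\Phi(x)=1+\sqrt x+O(x)\quad(x\to0),\qquad\Phi(x)\sim\sqrt e\,e^x\quad(x\to\infty). \tag{6}$$

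## 3. The global GMRES method with prescribed weights

The global GMRES residual satisfies

$$\|R_k\|_F=\min_{p\in\mathscr P_k^1}\|p(A)R_0\|_F. \tag{7}$$

Every real $n\times s$ matrix has a unique expansion $R_0=\sum_ju_j\beta_j^T$ with $\beta_j\in\mathbb C^s$ and $\beta_{j'}=\bar\beta_j$. Let $\mathscr R_s$ be the compact convex set of those $R_0$ for which $\|\beta_j\|\le w_j$ for all $j$.

The bound (2) follows from (7) and $\|UM\|_F\le\|U\|_2\|M\|_F$. In [1], the squared minimum in (2) is written as $1/(e_1^T(V_{k+1}^H\tilde DV_{k+1})^{-1}e_1)$, where $V_{k+1}$ is the Vandermonde matrix of the eigenvalues and $\tilde D=\operatorname{diag}(w_j^2)$. The squares are missing from the statement there, but appear in its proof.

Replacing $u_j$ by $\sqrt{t_j}\,u_j$ replaces $w_j$ by $w_j/\sqrt{t_j}$. This leads to the two quantities that we compare.

**Definition 3.** Let $\rho_{k,s}=\max_{R_0\in\mathscr R_s}\|R_k\|_F$ and

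$$b_k=\inf_{t_1,\dots,t_n>0}\ \Big\|\sum_jt_ju_ju_j^H\Big\|_2^{1/2}\ \min_{p\in\mathscr P_k^1}\Big(\sum_j\frac{w_j^2|p(\lambda_j)|^2}{t_j}\Big)^{1/2}.$$

The maximum exists because (7) is upper semicontinuous in $R_0$. By (2), we have $\rho_{k,s}\le b_k$ for every $s$.

**Theorem 1.** *For all $k\ge0$ and $s\ge1$,*

$$\rho_{k,s}=\max_{Y\in\mathbb R^{n\times s},\ \|Y\|_F\le1}L_k\big(\|Y^Tu_1\|,\dots,\|Y^Tu_n\|\big). \tag{8}$$

*If $s\ge2$, then $\|R_k\|_F=\rho_{k,s}$ for some real $R_0$ with $\|\beta_j\|=w_j$ for all $j$.*

**Proof.** Put $y_j=Y^Tu_j$. Then

$$\langle Y,p(A)R_0\rangle_F=\sum_jp(\lambda_j)\,\beta_j^Ty_j. \tag{9}$$

For fixed $Y$ and $p$, the maximum of (9) over $\mathscr R_s$ is $\sum_jw_j|p(\lambda_j)|\,\|y_j\|$. It is reached at $\beta_j=w_j\overline{p(\lambda_j)y_j}/\|p(\lambda_j)y_j\|$, with $\beta_j=0$ if the denominator vanishes, and this choice respects conjugation. Applying Lemma 1 twice, we obtain

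$$\rho_{k,s}=\max_{R_0\in\mathscr R_s}\ \max_{\|Y\|_F\le1}\ \inf_{p\in\mathscr P_k^1}\langle Y,p(A)R_0\rangle_F
=\max_{\|Y\|_F\le1}\ \inf_{p\in\mathscr P_k^1}\ \max_{R_0\in\mathscr R_s}\langle Y,p(A)R_0\rangle_F,$$

which is (8).

Let $s\ge2$, and let $(R_0,Y)$ attain the double maximum. Choose nonzero $v_j\in\mathbb C^s$ with $v_j^Ty_j=0$ and $v_{j'}=\bar v_j$. This is possible because $y_{j'}=\bar y_j$. Choose $\alpha_j=\alpha_{j'}\ge0$ with $\|\beta_j+\alpha_jv_j\|=w_j$. Replacing $\beta_j$ by $\beta_j+\alpha_jv_j$ leaves (9) unchanged for every $p$, so the new initial residual is again a maximizer. □

The optimally scaled bound is given by the same formula without the restriction on the number of columns. The second half of the proof is the usual argument for the Pietsch factorization; see [11].

**Theorem 2.** *Let $\mathscr Z$ be the set of real symmetric positive semidefinite $n\times n$ matrices of trace one. Then*

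$$b_k=\rho_{k,n}=\max_{Z\in\mathscr Z}L_k\big((u_1^HZu_1)^{1/2},\dots,(u_n^HZu_n)^{1/2}\big). \tag{10}$$

**Proof.** The second equality follows from (8) with $Z=YY^T$. It remains to prove $b_k\le\rho_{k,n}$.

Let $\varepsilon>0$. The function $\sum_jw_j|p(\lambda_j)|(u_j^HZu_j)^{1/2}$ is concave in $Z$ and convex in $p$. By Lemma 1, there is a $p\in\mathscr P_k^1$ for which it is at most $\rho_{k,n}+\varepsilon$ on $\mathscr Z$. Put $c_j=w_j|p(\lambda_j)|+\eta$, with $\eta>0$ so small that the maximum $m$ of

$$f(Z)=\sum_jc_j(u_j^HZu_j)^{1/2}$$

on $\mathscr Z$ is at most $\rho_{k,n}+2\varepsilon$.

Let $Z_*$ be a maximizer and $a_j=(u_j^HZ_*u_j)^{1/2}$. Every $a_j$ is positive. Indeed, $a_i=0$ would give, for small $h>0$,

$$f\big((1-h)Z_*+hI/n\big)\ge\sqrt{1-h}\;m+c_i\|u_i\|\sqrt{h/n}>m .$$

Set $t_j=c_j/a_j$. Differentiating $f$ at $Z_*$ in the direction $Z-Z_*$ yields

$$\sum_jt_j\,u_j^HZu_j\le\sum_jt_ja_j^2=m\qquad(Z\in\mathscr Z).$$

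Since $t_{j'}=t_j$, the positive semidefinite matrix $\sum_jt_ju_ju_j^H$ is real. Taking $Z=xx^T$ shows that its norm is at most $m$. Moreover,

$$\sum_j\frac{w_j^2|p(\lambda_j)|^2}{t_j}\le\sum_j\frac{c_j^2}{t_j}=m .$$

Hence $b_k\le m\le\rho_{k,n}+2\varepsilon$. □

**Remarks.** (1) The second assertion of Theorem 1 fails for $s=1$. Take $u_{1,2}=(1,\pm\eta)^T$ with $\eta>0$, $\lambda_1=1$, $\lambda_2=2$ and $w_1=w_2=1$. The real initial residuals with exactly these weights are $\pm(u_1-u_2)$ and $\pm(u_1+u_2)$. The polynomials $1$ and $1-2z/3$, respectively, give $\|R_1\|_F\le2\eta$. Yet (8) with $Y=e_1$ gives $\rho_{1,1}\ge1/2$, because $2p(1)-p(2)=1$ on $\mathscr P_1^1$.

(2) Unit eigenvectors would not give a result independent of $n$. Take distinct real eigenvalues, nearly parallel unit eigenvectors, $n>k$ and $w=(M,\dots,M,1,0,\dots,0)$, with $k$ entries equal to $M$. Let $q\in\mathscr P_k^1$ vanish at $\lambda_1,\dots,\lambda_k$. Then $b_k\le|q(\lambda_{k+1})|$ by (10). As $M\to\infty$, the right-hand side of (2) tends to $\|U\|_2|q(\lambda_{k+1})|$, and $\|U\|_2$ is close to $\sqrt n$.

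## 4. Sharpness analysis of the bound

We first bound $\rho_{k,s}$ from below for every matrix. We then give matching examples, and finally treat large $s$.

### 4.1. Diagonalizable matrices

**Theorem 3.** *Let $A$ be real, nonsingular and diagonalizable, and let the weights be admissible. For all $k\ge0$, $s\ge1$ and $\delta>0$,*

$$\rho_{k,s}\ge\big(\delta-(k+1)\,\mathbb E(\delta-\xi)_+\big)\,b_k. \tag{11}$$

*In particular,*

$$b_k\le\sqrt e\,\Big(1+\frac1s\Big)(k+1)^{1/s}\rho_{k,s}, \tag{12}$$

*and, if $s\ge2$,*

$$b_k\le\frac s{s-1}\,\Phi\Big(\frac{\log(s(k+1))}s\Big)\rho_{k,s}. \tag{13}$$

**Proof.** Let $Z$ attain the maximum in (10). Put

$$a_j=(u_j^HZu_j)^{1/2},\qquad N(p)=\sum_jw_ja_j|p(\lambda_j)|,$$

so that $N(p)\ge b_k$ on $\mathscr P_k^1$. Let $\tau_j$ be given by Lemma 2 with $c_j=w_ja_j$.

Let $Y=Z^{1/2}G/\sqrt s$, where $G$ is an $n\times s$ matrix with independent standard Gaussian entries. Then $\mathbb E\|Y\|_F^2=1$, hence $\mathbb E\|Y\|_F\le1$. Define $\xi_j$ by $\|Y^Tu_j\|=a_j\xi_j$. If $a_j=0$, both sides vanish and we set $\xi_j=\delta$.

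We claim that

$$\mathbb E(\delta-\xi_j)_+\le\mathbb E(\delta-\xi)_+. \tag{14}$$

For a real vector $x$, the variable $\|Y^Tx\|$ is distributed as $(x^TZx)^{1/2}\xi$. If $a_j>0$, splitting $u_j$ into its real and imaginary parts therefore gives

$$\xi_j^2=\theta\zeta_1^2+(1-\theta)\zeta_2^2,$$

where $\theta\in[0,1]$ is a constant and $\zeta_1,\zeta_2$ are distributed as $\xi$. Thus $\xi_j\ge\theta\zeta_1+(1-\theta)\zeta_2$. Since $x\mapsto(\delta-x)_+$ is nonincreasing and convex, (14) follows. No independence is needed.

Now put $\Delta=\delta-\sum_j\tau_j(\delta-\xi_j)_+$. From $\xi_j\ge\delta-(\delta-\xi_j)_+$ and Lemma 2 we get, for all $p\in\mathscr P_k$ simultaneously,

$$\sum_jw_j|p(\lambda_j)|\,\|Y^Tu_j\|\ \ge\ \delta N(p)-\sum_jw_ja_j|p(\lambda_j)|(\delta-\xi_j)_+\ \ge\ \Delta\,N(p).$$

If $\Delta\ge0$, minimizing over $\mathscr P_k^1$ and using (8) and homogeneity gives

$$\rho_{k,s}\|Y\|_F\ge\Delta\,b_k .$$

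This inequality is trivial if $\Delta<0$. Taking expectations, and using (14) and $\sum_j\tau_j\le k+1$, proves (11).

For (12), take $\delta=e^{-1/2}(k+1)^{-1/s}$. By Lemma 3,

$$(k+1)\,\mathbb E(\delta-\xi)_+=(k+1)\int_0^\delta\mathbb P(\xi\le t)\,dt\le(k+1)\frac{\delta(\sqrt e\,\delta)^s}{s+1}=\frac\delta{s+1}.$$

For (13), choose $\delta\in(0,1]$ with $sJ(\delta)=\log(s(k+1))$. Then

$$(k+1)\,\mathbb E(\delta-\xi)_+\le(k+1)\,\delta\,\mathbb P(\xi\le\delta)\le\delta/s .$$

Substituting these estimates in (11) completes the proof. □

For $k=0$, letting $\delta\to\infty$ in (11) gives $\rho_{0,s}^2\ge(\mathbb E\xi)^2b_0^2$. The constant $(\mathbb E\xi)^2=\frac2s\big(\Gamma(\frac{s+1}2)/\Gamma(\frac s2)\big)^2$ is that of [3, Theorem 1], so (11) extends this Grothendieck inequality to every step $k$.

### 4.2. Matrices with prescribed real eigenvalues

The following lemma reduces the construction of examples to a question about finite sets of vectors.

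**Lemma 4.** *Let $r,h>0$, and let $z_1,\dots,z_m\in\mathbb R^d$, $m\le k+1$, satisfy*

1. *$\|z_j\|\ge r\sqrt d$ for all $j$;*
2. *$\min_j\|Y^Tz_j\|\le h$ for every $Y\in\mathbb R^{d\times s}$ with $\|Y\|_F\le1$.*

*Let $\lambda_1,\dots,\lambda_n$, $n\ge k+1$, be distinct nonzero real numbers, and let $\varepsilon>0$. Then there are a real matrix $A=UDU^{-1}$ with these eigenvalues and positive weights such that*

$$b_k\ge\rho_{k,d}\ge r,\qquad\rho_{k,s}\le h+\varepsilon .$$

**Proof.** Extend the list to $z_1,\dots,z_n$ by repeating $z_1$. For $\eta>0$, consider the thin QR factorization

$$\begin{pmatrix}z_1\ \cdots\ z_n\\ \eta I_n\end{pmatrix}=\begin{pmatrix}Q_1\\Q_2\end{pmatrix}U,\qquad Q_1\in\mathbb R^{d\times n}.$$

The matrix $U$ is nonsingular, and we put $A=UDU^{-1}$. We have

$$Q_1u_j=z_j,\qquad u_j=Q_1^Tz_j+\eta Q_2^Te_j,\qquad\|Q_1\|_2,\|Q_2\|_2\le1 .$$

Let $\ell_1,\dots,\ell_{k+1}$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_{k+1}$. None of them vanishes at $0$. Take $w_j=|\ell_j(0)|$ for $j\le k+1$ and $w_j=\eta$ for $j>k+1$. Then

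$$\min_{j\le k+1}a_j\le L_k(a)\le\min_{j\le k+1}a_j+K\eta\max_ja_j, \tag{15}$$

where $K$ depends only on $k$ and the eigenvalues. The left inequality holds because $1=\sum_{j\le k+1}\ell_j(0)p(\lambda_j)$ on $\mathscr P_k^1$. The right one follows by taking $p=\ell_j/\ell_j(0)$.

The $n\times d$ matrix $Y=Q_1^T/\sqrt d$ satisfies $\|Y\|_F\le1$ and $\|Y^Tu_j\|\ge r$ for all $j$. So $\rho_{k,d}\ge r$ by (8) and (15).

For any $Y\in\mathbb R^{n\times s}$ with $\|Y\|_F\le1$, we have $\|Q_1Y\|_F\le1$ and $\|Y^Tu_j\|\le\|(Q_1Y)^Tz_j\|+\eta$. Therefore

$$\rho_{k,s}\le h+\eta+K\eta\big(\max_j\|z_j\|+\eta\big),$$

which is at most $h+\varepsilon$ for small $\eta$. □

The rank-one example of [9] consists of equally spaced lines in the plane. We use lattice points in dimension $s+1$, which gives a constant independent of $s$.

**Theorem 4.** *Let $k\ge0$, $s\ge1$ and $n\ge k+1$. For any distinct nonzero real numbers $\lambda_1,\dots,\lambda_n$, there are a real matrix with these eigenvalues and positive weights such that*

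$$b_k\ge\tfrac1{64}(k+1)^{1/s}\rho_{k,s}>0 .$$

**Proof.** Put $x=(k+1)^{1/s}$. If $x<63$, take $U=I$ and $w_j=1$. Then $b_k\ge\rho_{k,s}>0$, since no $p\in\mathscr P_k^1$ vanishes at all the eigenvalues.

Let $x\ge63$, $d=s+1$ and $q=x/21-3/2\ge3/2$. Let $z_1,\dots,z_m$ consist of one vector from each pair $\pm z$ in

$$\mathscr N=\big\{z\in\mathbb Z^d:(q-1)\sqrt d\le\|z\|\le(q+1)\sqrt d\big\}.$$

The unit cubes centred at the points of $\mathscr N$ have disjoint interiors and lie between the spheres of radii $(q\pm3/2)\sqrt d$. This shell has volume at most $3d\,\nu_d(q+3/2)^s$. Using (4) and $d\le2^s$, we find

$$m\le\tfrac32\sqrt{2ed}\,(2\pi e)^{s/2}(q+\tfrac32)^s\le3.5\cdot6^s(q+\tfrac32)^s\le x^s=k+1 .$$

Condition 1 of Lemma 4 holds with $r=q-1$.

To check condition 2, let $Y\in\mathbb R^{d\times s}$ with $\|Y\|_F\le1$. Since $d>s$, there is a vector $v$ with $Y^Tv=0$ and $\|v\|=q\sqrt d$. Round the coordinates of $v$ independently, up or down, to obtain a random $z\in\mathbb Z^d$ with $\mathbb Ez=v$. Then $\|z-v\|\le\sqrt d$, so $z\in\mathscr N$. Each coordinate of $z$ has variance at most $1/4$, whence

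$$\mathbb E\|Y^Tz\|^2=\mathbb E\|Y^T(z-v)\|^2\le\tfrac14\|Y\|_F^2\le\tfrac14 .$$

Thus condition 2 holds with $h=1/2$.

We have $r/h=2x/21-5\ge x/63$. Lemma 4 with a small $\varepsilon$ gives the required ratio, and $\rho_{k,s}>0$ by (12). □

When $(k+1)^{1/s}\ge63$, the proof gives the same lower bound for $\rho_{k,s+1}/\rho_{k,s}$. A gap of this order can therefore arise from adding a single right-hand side.

### 4.3. Many right-hand sides

Let $C(k,s)$ be the supremum of $b_k/\rho_{k,s}$ over all orders $n$, all real nonsingular matrices $A=UDU^{-1}$ and all admissible weights with $b_k>0$. We now show that (13) is asymptotically exact. The construction combines Gaussian vectors with a net of matrices, as in the lower bound of Larsen and Nelson [8] for linear dimension reduction.

**Theorem 5.** *For $k\ge0$ and $s\ge5$,*

$$C(k,s)\ge\Big(1-\frac4s\Big)\,\Phi\Big(\frac1s\log^+\frac{k+1}{s^8\log(k+3)}\Big). \tag{16}$$

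**Proof.** Since $C(k,s)\ge1=\Phi(0)$, we may assume $k+1>s^8\log(k+3)$. Define $t\in(0,1)$ by

$$(k+1)e^{-sJ(t)}=s^8\log(k+3). \tag{17}$$

Let $d=s^2$, and call $z\in\mathbb R^d$ *regular* if $\big|\|z\|^2-s^2\big|\le3s$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$. We first show that, for each $Y\in\mathbb R^{d\times s}$ with $\|Y\|_F\le1$,

$$\mathbb P\big(g\text{ is regular and }\|Y^Tg\|^2\le(1+1/s)t^2\big)\ge s^{-3}e^{-sJ(t)}. \tag{18}$$

Choose a subspace $F$ of dimension $s$ containing the range of $Y$, and write $g=g_1+g_2$ with $g_1\in F$ and $g_2\perp F$. The variables $\|g_1\|$, $\omega=g_1/\|g_1\|$ and $g_2$ are independent. Consider the following three events.

- The event $\|g_1\|^2\le st^2$ has probability at least $e^{-sJ(t)}/(2\sqrt s)$, by Lemma 3.
- The event $\|Y^T\omega\|^2\le(1+1/s)/s$ has probability at least $1/(s+1)$, by Markov's inequality and $\mathbb E\|Y^T\omega\|^2\le1/s$.
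- The event $\big|\|g_2\|^2-(s^2-s)\big|\le2s$ has probability at least $1/2$, by Chebyshev's inequality, since $\|g_2\|^2$ has variance $2(s^2-s)$.

Together they imply the event in (18). As $4\sqrt s\,(s+1)\le s^3$, this proves (18).

The unit Frobenius ball of $\mathbb R^{d\times s}$ has dimension $s^3$. By the usual volume argument, it contains a $t/(4s^2)$-net $\mathscr Y$ with at most $(12s^2/t)^{s^3}$ elements. By (17),

$$\log(1/t)\le J(t)+\tfrac12\le\log(k+3)+\tfrac12 .$$

Hence

$$\log|\mathscr Y|\le s^3\big(3+2\log s+\log(k+3)\big)<s^5\log(k+3).$$

Draw $k+1$ independent copies of $g$. For a fixed $Y\in\mathscr Y$, the probability that none of them satisfies the event in (18) is at most $\exp(-s^5\log(k+3))$, by (17). By the union bound, there is a sample in which each $Y\in\mathscr Y$ has a copy satisfying this event. Let $z_1,\dots,z_m$ be the regular vectors of that sample.

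Condition 1 of Lemma 4 holds with $r=\sqrt{1-3/s}$. Regular vectors have norm at most $2s$. Approximating an arbitrary $Y$ of the unit ball by an element of $\mathscr Y$, we obtain

$$\min_j\|Y^Tz_j\|\le t\sqrt{1+1/s}+2s\cdot\frac t{4s^2}\le\Big(1+\frac1s\Big)t .$$

So condition 2 holds with $h=(1+1/s)t$, and Lemma 4 gives $C(k,s)\ge r/h\ge(1-4/s)/t$. This is (16). □

Our main result collects these estimates.

**Theorem 6.** *For all $k\ge0$ and $s\ge1$,*

$$\tfrac1{64}(k+1)^{1/s}\le C(k,s)\le\sqrt e\,\Big(1+\frac1s\Big)(k+1)^{1/s}.$$

*In particular, $C(k,s)$ is bounded on a set of pairs $(k,s)$ if and only if $\log(k+1)/s$ is bounded on it. Moreover, let $s\to\infty$ and $k=k(s)$.*

1. *If $\log\log(k+3)=o(s)$, then $C(k,s)\sim\Phi\big(\log(k+1)/s\big)$. Consequently, $\sqrt e$ in the upper bound cannot be replaced by a smaller constant.*
2. *$C(k,s)\to1$ if and only if $\log(k+1)=o(s)$.*
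3. *If $\log s=o(\log k)$ and $\log k=o(s)$, then $C(k,s)-1\sim\sqrt{(\log k)/s}$.*

**Proof.** The two-sided estimate follows from Theorems 3 and 4.

Put $x=\log(k+1)/s$. The arguments of $\Phi$ in (13) and (16) differ from $x$ by at most

$$\sigma=\frac{8\log s+\log\log(k+3)}s .$$

Under the hypothesis of part 1 we have $\sigma\to0$, so (5) gives $C(k,s)\sim\Phi(x)$. For $k+1=\lceil e^{s^2}\rceil$, this and (6) yield $C(k,s)\sim\sqrt e\,(k+1)^{1/s}$.

If $x\to0$, part 1 gives $C(k,s)\to1$. Conversely, if $C(k,s)\to1$, then $x$ is bounded by the two-sided estimate. Part 1 then applies and gives $\Phi(x)\to1$, that is, $x\to0$. This proves part 2.

In part 3 we have $x\to0$, $\sigma=o(x)$ and $1/s=o(\sqrt x)$. The assertion follows from (13), (16) and (6). □

## 5. Conclusion

For real nonsingular diagonalizable matrices and $s\ge2$, formula (8) is the best bound on the global GMRES residual norm that uses only the matrix and the weights of the initial residual. The bound of Bellalij, Jbilou and Sadok, with optimally scaled eigenvectors, is its semidefinite relaxation. The largest ratio between the two is of order $(k+1)^{1/s}$, so a number of right-hand sides of order $\log k$ is necessary and sufficient for that bound to be uniformly sharp up to a constant. We have not determined the exact value of $C(k,s)$ for fixed $k\ge1$ and $s$, nor the order of $C(k,s)-1$ when $k$ is at most a power of $s$.
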